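# The oracle property of OEM at the minimax signal strength on ill-conditioned designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Xiong, Dai, and Qian (2017) proved that the orthogonalising EM (OEM) algorithm for the SCAD penalty converges to the oracle estimator when the Euclidean error of its initial point is far below the penalty level. We replace this requirement by a bound on the fluctuation of the initial point in single directions. No restricted convexity or upper eigenvalue condition is needed. For normal errors and any regression matrix of full column rank, OEM started from least squares has the oracle property at signal strength of order $\sigma\sqrt{\log p/(n\gamma_p)}$, where $\gamma_p$ is the smallest eigenvalue of the Gram matrix. This order is minimax, and a suitable shape parameter brings the constant arbitrarily close to the minimax constant. The number of iterations needed to select the correct model does not depend on $\gamma_p$. We also treat errors with finite variance and the minimax concave penalty.

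**KEYWORDS** Collinearity; EM algorithm; Gaussian concentration; penalised regression; variable selection

## 1. Introduction

We observe

$$\mathbf y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon,\tag{1}$$

where $\boldsymbol X$ is a deterministic $n\times p$ matrix whose columns satisfy $\|\mathbf x_j\|^2=n$, and $\|\cdot\|$ is the Euclidean norm. The vector $\boldsymbol\beta$ has $p_1\ge1$ nonzero components, the smallest in magnitude being $\beta_{\min}$. Write $\boldsymbol\Sigma=\boldsymbol X'\boldsymbol X/n$, with largest and smallest eigenvalues $\gamma_1$ and $\gamma_p$. We estimate $\boldsymbol\beta$ through

$$\min_{\boldsymbol\beta}\Big[\frac1n\|\mathbf y-\boldsymbol X\boldsymbol\beta\|^2+2\sum_{j=1}^pP(|\beta_j|)\Big].\tag{2}$$

Here $P(0)=0$, and $P$ is the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) or the minimax concave penalty (MCP) of Zhang (2010):

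$$P'_{\rm SCAD}(t)=\min\Big\{b,\frac{(ab-t)_+}{a-1}\Big\},\qquad P'_{\rm MCP}(t)=(b-t/a)_+ .$$

Problem (2) may have many local solutions. The one of interest is the oracle estimator, the least squares fit on the true submodel.

Xiong, Dai, and Qian (2017, Theorem 3.2) showed that the OEM algorithm of Xiong, Dai, Huling, and Qian (2016) converges to this solution. Their assumptions force the Euclidean error of the initial point to be $o_p(b/\gamma_1)$. For the ordinary least squares (OLS) initial point and errors with $r$ moments, they require $|\beta_{\min}|\gg\gamma_1p^{1/2+1/r}/\sqrt{n\gamma_p}$.

OEM is a proximal gradient method. For such methods, Wang, Liu, and Zhang (2014) and Loh and Wainwright (2017) obtained logarithmic dependence on $p$, using a decreasing path of penalties and a side constraint, respectively. Zhang (2010) and Feng and Zhang (2019) proved related results for other local solutions. These theories take the concavity of the penalty, about $1/a$, to be below a sparse or restricted eigenvalue of $\boldsymbol\Sigma$. When that eigenvalue is of order $\gamma_p$, they need $|\beta_{\min}|\gtrsim\gamma_p^{-1}\sqrt{\log p/n}$. Example 5.1 shows that arguments based on uniqueness of a sparse stationary point cannot avoid this order.

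We prove that unmodified OEM needs much less. Let the errors be $N(0,\sigma^2)$, let $p\to\infty$, and fix $\epsilon>0$. On every matrix with $\gamma_p>0$, OEM for SCAD, started from OLS with a suitable $b$, converges to the oracle estimator with probability tending to one if

$$|\beta_{\min}|\ge(1+\epsilon)\,\sigma\,\frac{a\sqrt{2\log p}+\sqrt{2\log p_1}}{\sqrt{n\gamma_p}}.\tag{3}$$

This gains a factor of at least $\gamma_1\sqrt{p/\log p}$ over Xiong et al. (2017). In the worst case over matrices with given $\gamma_p$, it gains a factor $\gamma_p^{-1/2}$ over the restricted convexity theories. Any $a>1$ is allowed, and no method can improve on the constant corresponding to $a=1$. Condition (3) follows from a theorem for general initial estimators and arbitrary $p$.

The order in (3) is known to be attainable by other means. One is to threshold OLS; see Pathak and Ma (2024) for its advantage over the lasso on ill-conditioned designs. Another is the local linear approximation (LLA) of Zou and Li (2008), for which Fan, Xue, and Zou (2014) require $|\beta_{\min}|>(a+1)b$ and an initial error of at most $b$ in the maximum norm. LLA fixes its weights at the initial point while it solves a whole weighted lasso problem. OEM thresholds afresh at each closed-form step, so its entire trajectory must be controlled. Example 5.2 shows that the analogue of the theorem of Fan et al. (2014) is false for OEM.

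Our proof constructs an auxiliary sequence that is an odd Lipschitz function of the noise and the initial error. Oddness centres each coordinate, Gaussian concentration bounds it over all iterations, and the sequence then coincides with OEM. Lipschitz dependence on the noise was used for convex estimators by Chatterjee (2014) and Bellec and Tsybakov (2017). Verifying a candidate built from the true support is the idea of the primal–dual witness method (see Loh & Wainwright, 2017). Ma, Wang, Chi, and Chen (2020) controlled trajectories entrywise by leave-one-out arguments under random sampling, whereas our matrix is fixed.

The algorithm is recalled in Section 2, and the general theorems are in Section 3. Section 4 treats $n\ge p$ and gives the lower bound. Section 5 contains two examples, and Section 6 lists limitations. Proofs are collected in the Appendix.

## 2. The OEM algorithm

Choose $d=d_n\ge\gamma_1$, so that $d\ge1$. Append rows $\boldsymbol\Delta$ to $\boldsymbol X$ such that $\boldsymbol X_c=(\boldsymbol X',\boldsymbol\Delta')'$ satisfies

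$$\boldsymbol X_c'\boldsymbol X_c=nd\,\boldsymbol I_p.\tag{4}$$

OEM fills in the responses of the new rows by $\boldsymbol\Delta\boldsymbol\beta^{(k)}$ and solves the resulting separable problem. This gives

$$\boldsymbol\beta^{(k+1)}=S\Big(\boldsymbol\beta^{(k)}+\frac{\boldsymbol X'(\mathbf y-\boldsymbol X\boldsymbol\beta^{(k)})}{nd}\Big),\tag{5}$$

where $S(t)=\arg\min_s\{d(s-t)^2+2P(|s|)\}$ acts on each coordinate.

The parameter $a>1$ is fixed, and $b$ may depend on $n$. For SCAD we assume $(a-1)d>1$. This is automatic for the usual range $a>2$, and can otherwise be arranged by increasing $d$. Then

$$S(t)=\operatorname{sign}(t)(|t|-b/d)_+\ \text{ if }|t|\le b+b/d,\qquad S(t)=t\ \text{ if }|t|\ge ab,\tag{6}$$

with linear interpolation in between. For MCP,

$$S(t)=\operatorname{sign}(t)\min\Big\{|t|,\ \frac{(|t|-b/d)_+}{1-1/(ad)}\Big\}.\tag{7}$$

## 3. Main results

Order the variables so that $\boldsymbol\beta=(\boldsymbol\beta_1',\mathbf 0')'$ with $\boldsymbol\beta_1\in\mathbb R^{p_1}$, and split $\boldsymbol X=(\boldsymbol X_1\ \boldsymbol X_2)$ and other vectors accordingly. Let $\zeta_1$ and $\zeta_{p_1}>0$ be the extreme eigenvalues of $\boldsymbol\Sigma_{11}=\boldsymbol X_1'\boldsymbol X_1/n$. The oracle estimator $\hat{\boldsymbol\beta}^*$ has blocks $(\boldsymbol X_1'\boldsymbol X_1)^{-1}\boldsymbol X_1'\mathbf y$ and $\mathbf 0$.

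Put $\eta_n=1-\zeta_{p_1}/d$ and $\ell=1+\log p$. Let $\boldsymbol H$ be the orthogonal projection onto the column space of $\boldsymbol X$, and let $\sigma>0$ be a constant.

**Definition 3.1:** An estimator $\hat{\boldsymbol\beta}$ is *$(v_n,r_n)$-symmetrically concentrated* if, on a possibly enlarged probability space,

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta-\boldsymbol\xi(\mathbf g)\|+\frac{v_n}{\sigma}\big\|\boldsymbol H\{\boldsymbol\varepsilon-\boldsymbol\phi(\mathbf g)\}\big\|=O_p(r_n).$$

Here, for each $n$, $\mathbf g$ is a standard normal vector, and $\boldsymbol\xi$ and $\boldsymbol\phi$ are odd maps with Lipschitz constants at most $v_n$ and $\sigma$.

**Remark 3.1:** Let $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\boldsymbol I_n)$. An unbiased estimator that is jointly normal with $\boldsymbol\varepsilon$ satisfies the definition with $r_n=0$ and $v_n^2=\lambda_{\max}(\operatorname{Cov}\hat{\boldsymbol\beta})$. Its Euclidean error can be as large as $v_n\sqrt p$. One example, allowing $p>n$, is the Moore–Penrose least squares estimator when the column spaces of $\boldsymbol X_1$ and $\boldsymbol X_2$ meet only at zero. Non-normal errors are covered in Section 4.

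**Assumption 3.1:** The initial point $\boldsymbol\beta^{(0)}$ is $(v_n,r_n)$-symmetrically concentrated, with $v_n^2\ge\sigma^2/(n\zeta_{p_1})$ and $v_n+r_n=o(b)$.

**Assumption 3.2:** For a constant $\delta>0$ and all large $n$,

$$b\ge(1+\delta)v_n\sqrt{2\log p},\qquad|\beta_{\min}|\ge(a+\delta)b+v_n\sqrt{2\log p_1}.$$

**Assumption 3.3:** Either $n\gamma_pv_n^2\ge\sigma^2$ for all $n$, or $\sigma^2\ell/n=o(v_n^2)$.

**Theorem 3.1:** *Let $\{\boldsymbol\beta^{(k)}\}$ be the OEM sequence for SCAD, and let Assumptions 3.1–3.3 hold. There is a deterministic $k_0\le C_\delta\,d\,\ell$, with $C_\delta$ depending only on $\delta$, such that with probability tending to one:*

*(i) $\boldsymbol\beta^{(k)}\to\hat{\boldsymbol\beta}^*$ as $k\to\infty$, and $\hat{\boldsymbol\beta}^*$ is a strict local minimiser of (2);*

*(ii) for all $k\ge k_0$, $\boldsymbol\beta^{(k)}$ has the same support as $\boldsymbol\beta$, and*

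$$\|\boldsymbol\beta^{(k)}-\hat{\boldsymbol\beta}^*\|\le2b\sqrt{p_1}\,\eta_n^{\,k-k_0}.$$

Under the second alternative in Assumption 3.3, the only eigenvalue in the hypotheses is $\zeta_{p_1}$. The dimension may grow exponentially in a power of $n$, and $d$ affects only the speed of convergence. The bound on $k_0$ involves no lower eigenvalue. In comparison, the bound of Nutini, Schmidt, and Hare (2019) for support identification in strongly convex problems is proportional to the condition number.

MCP is strictly concave near the origin, and this costs at most a further logarithmic factor.

**Theorem 3.2:** *For MCP, let Assumptions 3.1 and 3.2 hold, and suppose that $(v_n\sqrt\ell+r_n)\min\{d,\ell\}=o(b)$. Then the conclusions of Theorem 3.1 hold with $k_0\le Cd$, where $C$ is an absolute constant.*

**Corollary 3.1:** *In either theorem, suppose that the errors are i.i.d. with a fixed law of mean zero and variance $\sigma^2$, and that the largest leverage of $\boldsymbol X_1$ tends to zero. If $k\ge k_0$ and $b\sqrt{n\zeta_1p_1}\,\eta_n^{\,k-k_0}\to0$, then for any nonzero $\boldsymbol\alpha_n\in\mathbb R^{p_1}$,*

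$$\frac{\boldsymbol\alpha_n'(\boldsymbol\beta_1^{(k)}-\boldsymbol\beta_1)}{\{\boldsymbol\alpha_n'(\boldsymbol X_1'\boldsymbol X_1)^{-1}\boldsymbol\alpha_n\}^{1/2}}\to N(0,\sigma^2)\quad\text{in distribution}.$$

**Remark 3.2:** Definition 3.1 restricts the errors as well as the initial point. For general $p$, our assumptions and those of Xiong et al. (2017) are therefore not nested. Their case needs only the deterministic part of our proof, as explained after Lemma A.3.

## 4. Discussion on the $n\ge p$ case

In this section $\gamma_p>0$, the initial point is OLS, and the errors are i.i.d. with mean zero and variance $\sigma^2$. Let $h$ be the largest diagonal entry of $\boldsymbol H$, and put

$$v_n=\frac{\sigma}{\sqrt{n\gamma_p}},\qquad\psi_n=\mathrm E\Big[\frac{\varepsilon_1^2}{\sigma^2}\min\Big\{1,\frac{h\varepsilon_1^2}{\sigma^2}\Big\}\Big]\le1.$$

**Theorem 4.1:** *The OLS estimator is $(v_n,r_n)$-symmetrically concentrated with $r_n=v_n\sqrt{p\psi_n}$. For normal errors one may take $r_n=0$.*

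Since $\zeta_{p_1}\ge\gamma_p$, Assumptions 3.1–3.3 hold whenever $v_n\sqrt p\ll b\ll|\beta_{\min}|$. This is already weaker than Assumption 4.1 of Xiong et al. (2017), which requires $\gamma_1p^{1/2+1/r}v_n\ll b\ll|\beta_{\min}|$. The sharp form is as follows.

**Corollary 4.1:** *Let $p\to\infty$, and suppose that the errors are normal or that $p\psi_n=o(\log p)$. Fix $\delta>0$ and take $b=(1+\delta)v_n\sqrt{2\log p}$. The conclusions of Theorem 3.1 hold if*

$$|\beta_{\min}|\ge v_n\big\{(a+\delta)(1+\delta)\sqrt{2\log p}+\sqrt{2\log p_1}\big\}.$$

Taking $\delta$ small gives (3). For normal errors, all $p_1\le p\le n$ are allowed, and $\gamma_p$ may tend to zero at any rate. If $\mathrm E|\varepsilon_1|^r<\infty$ with $2\le r\le4$, then $\psi_n=O(h^{r/2-1})$. Thus four moments, $h=O(p/n)$ and $p^2=o(n\log p)$ suffice, even for skewed errors.

The next theorem gives a matching lower bound. It adapts the known threshold for the normal means model (Butucea, Ndaoud, Stepanova, & Tsybakov, 2018).

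**Theorem 4.2:** *Let $p\to\infty$, $p\le n$, $p_1\le p/2$ and $\gamma=\gamma(n)\in(0,1]$. Let the errors be normal and $\boldsymbol\Sigma=\gamma\boldsymbol I_p+(1-\gamma)\mathbf 1\mathbf 1'$, so that $\gamma_p=\gamma$. Suppose that all nonzero coefficients equal $\mu$, where for a fixed $\delta>0$,*

$$0<\mu\le(1-\delta)v_n\big(\sqrt{2\log p}+\sqrt{2\log p_1}\big).$$

*For any selection rule, the probability of finding the support, averaged over all supports of size $p_1$, tends to zero.*

The minimax signal strength over matrices with given $\gamma_p$ is therefore $v_n(\sqrt{2\log p}+\sqrt{2\log p_1})$. OEM attains it within a factor arbitrarily close to $a$, and $a$ can be taken arbitrarily close to one.

## 5. Examples

Both examples have normal errors. They explain why the results above do not follow from earlier arguments.

**Example 5.1:** Let $p\le n$ and $p\to\infty$. Let $\boldsymbol\Sigma$ be the identity, except that its $(1,2)$ and $(2,1)$ entries equal $\gamma-1$, with $0<\gamma<1$. Then $\gamma_p=\gamma$. Take $\boldsymbol\beta=(\mu,\mu,0,\ldots,0)'$ with $\mu=o(\gamma^{-1}\sqrt{\log p/n})$.

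For $j\le2$, we have $\mathbf x_j'\mathbf y/n=\gamma\mu+O_p(n^{-1/2})=o_p(\sqrt{\log p/n})$. For $j>2$, the variables $\mathbf x_j'\mathbf y/n=\mathbf x_j'(\mathbf y-\boldsymbol X\hat{\boldsymbol\beta}^*)/n$ are independent $N(0,\sigma^2/n)$. Hence, with probability tending to one,

$$\|\boldsymbol X'\mathbf y\|_\infty=\|\boldsymbol X'(\mathbf y-\boldsymbol X\hat{\boldsymbol\beta}^*)\|_\infty.$$

On this event, for all $a$ and $b$, zero is a stationary point of (2) and a fixed point of OEM whenever $\hat{\boldsymbol\beta}^*$ is stationary. No tuning makes the oracle estimator the unique sparse stationary point.

Now take $\gamma=p^{-1/2}$ and $\mu=Cv_n\sqrt{\log p}$, with $C$ large enough for Corollary 4.1. The fixed point zero lies at distance of order $p^{1/4}\sqrt{\log p/n}$ from $\hat{\boldsymbol\beta}^*$, while OLS lies at distance of order $\sqrt{p/n}$. So OEM succeeds from far outside every ball around $\hat{\boldsymbol\beta}^*$ that is free of other fixed points.

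**Example 5.2:** Use SCAD with $a>2$ and $b=1$. Let $m=n-1$, let $\mathbf w_0,\ldots,\mathbf w_m$ be orthogonal with squared norm $n$, and put $\mathbf u=m^{-1/2}\sum_{j\ge1}\mathbf w_j$. With $\mu=a+2$ and $c=(4\mu)^{-1/2}$, set

$$\mathbf x_1,\mathbf x_2=c\,\mathbf u\pm\sqrt{1-c^2}\,\mathbf w_0,\qquad\mathbf x_{2+j}=\mathbf w_j\quad(1\le j\le m),$$

and $\boldsymbol\beta=(\mu,\mu,0,\ldots,0)'$. Since $\gamma_1\le3$, we may take $d=3$.

Start from $\boldsymbol\beta^{(0)}=\boldsymbol\beta+m^{-1/2}(0,0,g_1,\ldots,g_m)'$, where the $g_j$ are standard normal and independent of $\boldsymbol\varepsilon$. If the $g_j$ are mutually independent, Theorem 3.1 applies with $v_n=n^{-1/4}$.

Suppose instead that all $g_j$ equal one variable $g$, so that $\|\boldsymbol\beta^{(0)}-\boldsymbol\beta\|_\infty=O_p(n^{-1/2})$. In the first step of (5), the first two arguments of $S$ are $\mu-cg/3+o_p(1)$, and the others are uniformly $o_p(1)$. The event $|\mu-cg/3|\le1/4$ has a fixed positive probability. On it, apart from a set of vanishing probability, $\boldsymbol\beta^{(1)}=\mathbf 0$. The sequence then stays at zero, because $\|\boldsymbol X'\mathbf y/n\|_\infty=1/2+o_p(1)$.

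Thus consistency in the maximum norm does not suffice for OEM, and $v_n$ cannot be replaced by the largest standard deviation of a coordinate.

## 6. Concluding remarks

OEM started from least squares reaches the oracle estimator at the minimax signal strength, even when spurious sparse solutions are much closer to that estimator than the initial point is.

The optimality is in the worst case over matrices with given $\gamma_p$; on a particular matrix another method may need a weaker signal. We do not know whether the factor $\min\{d,\ell\}$ for MCP or the restriction on $p$ for general errors can be removed. Our choice of $b$ uses $\sigma$, and we have not studied data-driven tuning. For $p>n$ the theorems presuppose a suitable initial estimator, which may be hard to compute; see Gao and Aragam (2025) on computational barriers to selection under dependence.

## Appendix: Proofs

Write $v=v_n$, and let $C$ denote absolute constants. Blocks of vectors are padded with zeros where needed. We use two standard facts about a standard normal vector $\mathbf g$ (Boucheron, Lugosi, & Massart, 2013, Chapters 3, 5 and 13).

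**(G1)** If $F_1,\ldots,F_q$ are $L$-Lipschitz functions of $\mathbf g$ and $t>0$, then $\max_i(F_i-\mathrm EF_i)\le L(\sqrt{2\log q}+t)$ with probability at least $1-e^{-t^2/2}$. An odd $L$-Lipschitz function $F$ has $\mathrm EF=0$ and $\mathrm E|F|\le L$.

**(G2)** Let $Y_k$ be countably many odd functions of $\mathbf g$, and let $\tau_k\in[0,1]$. If each $Y_k-Y_l$ is $L|\tau_k-\tau_l|^{1/2}$-Lipschitz, then $\mathrm E\sup_{k,l}|Y_k-Y_l|\le CL$. This is Dudley's entropy bound, the covering number at radius $Lt$ being at most $1+t^{-2}$.

We now define the auxiliary sequence. For SCAD, put $S_0(t)=\operatorname{sign}(t)(|t|-b/d)_+$ and $\rho=1$. For MCP, put $S_0=S$ and $\rho=\{1-1/(ad)\}^{-1}$. In both cases $S_0$ is odd and $\rho$-Lipschitz, $0\le S_0(t)\le t$ for $t\ge0$, and $1-\rho^{-2}\le2/d$.

Fix an integer $k_0\ge1$ and put $K=k_0+1$. Let $T_k$ leave the first $p_1$ coordinates unchanged. On the other coordinates, let it act as $S_0$ if $k<k_0$ and as the zero map if $k\ge k_0$. For an *input* $(\boldsymbol\theta^0,\mathbf w)\in\mathbb R^p\times\mathbb R^n$, define

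$$\boldsymbol\theta^{k+1}=T_k\Big(\boldsymbol\theta^k+\frac{\boldsymbol X'(\mathbf w-\boldsymbol X\boldsymbol\theta^k)}{nd}\Big).\tag{A1}$$

Let $\boldsymbol\theta^*$ have blocks $(\boldsymbol X_1'\boldsymbol X_1)^{-1}\boldsymbol X_1'\mathbf w$ and $\mathbf 0$, and put

$$\mathbf z=\frac{\boldsymbol X'(\mathbf w-\boldsymbol X\boldsymbol\theta^*)}{n},\qquad G_{\mathbf u}(l,k)=\sum_{i=l}^{k-1}\frac{(\boldsymbol X\mathbf u)'(\mathbf w-\boldsymbol X\boldsymbol\theta^i)}{nd}.$$

The first block of $\mathbf z$ is zero. All these quantities are odd functions of the input.

Lipschitz constants with respect to the input refer to the seminorm $\max\{\|\boldsymbol\theta^0\|,\ v\|\boldsymbol H\mathbf w\|/\sigma\}$. Under Assumption 3.1, the *Gaussian input* $(\boldsymbol\xi(\mathbf g),\boldsymbol\phi(\mathbf g))$ is odd and $v$-Lipschitz in $\mathbf g$. It lies within $O_p(r_n)$ of the *actual input* $(\boldsymbol\beta^{(0)}-\boldsymbol\beta,\boldsymbol\varepsilon)$.

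**Lemma A.1:** *Let $n\zeta_{p_1}v^2\ge\sigma^2$. Put $\Lambda=1$ if $\rho=1$ and $n\gamma_pv^2\ge\sigma^2$, and otherwise put $\Lambda=\rho^K\{1+K\sigma^2/(ndv^2)\}^{1/2}$. Then every $\boldsymbol\theta^k$ is $\Lambda$-Lipschitz, while $\boldsymbol\theta^*$ and every $z_j$ are $1$-Lipschitz. For $l\le k\le l+2d$, the function $G_{\mathbf u}(l,k)$ has Lipschitz constant at most $5\Lambda\{\mathbf u'\boldsymbol\Sigma\mathbf u\,(k-l)/d\}^{1/2}$.*

**Proof:** Take two inputs at distance $D$. Let $\mathbf s^k$ be the difference of their iterates, and $\boldsymbol\omega$ the difference of their vectors $\boldsymbol H\mathbf w$. Since $\zeta_{p_1}\le1$,

$$\|\boldsymbol\omega\|^2\le\sigma^2D^2/v^2\le n\zeta_{p_1}D^2\le nD^2.$$

This proves the claims for $\boldsymbol\theta^*$ and $z_j$.

By (4), the arguments of $T_k$ differ by $(\boldsymbol X'\boldsymbol\omega+\boldsymbol\Delta'\boldsymbol\Delta\mathbf s^k)/(nd)$. The operator norm of $\boldsymbol X_c$ is $\sqrt{nd}$, so

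$$\rho^{-2}\|\mathbf s^{k+1}\|^2\le\frac{\|\boldsymbol\omega\|^2+\|\boldsymbol\Delta\mathbf s^k\|^2}{nd}=\|\mathbf s^k\|^2+\frac{\|\boldsymbol\omega\|^2-\|\boldsymbol X\mathbf s^k\|^2}{nd}.\tag{A2}$$

If $\rho=1$ and $n\gamma_pv^2\ge\sigma^2$, the right side is at most $(1-\gamma_p/d)\|\mathbf s^k\|^2+(\gamma_p/d)D^2$. Hence $\|\mathbf s^k\|\le D$ for all $k$.

Otherwise, dropping the negative term in (A2) gives $\|\mathbf s^k\|\le\Lambda D$ for $k\le K$. For $k\ge K$, the second block of $\mathbf s^k$ vanishes and $T_k$ is $1$-Lipschitz. Then $\|\mathbf s^{k+1}\|^2\le\eta_n\|\mathbf s^k\|^2+(1-\eta_n)D^2$, and the bound persists.

Finally, summing (A2) over at most $2d$ steps gives

$$\sum_{i=l}^{k-1}\frac{\|\boldsymbol X\mathbf s^i\|^2}{nd}\le\Lambda^2D^2\{1+2d(1-\rho^{-2})\}+2D^2\le7\Lambda^2D^2.$$

By the Cauchy–Schwarz inequality, the two values of $G_{\mathbf u}(l,k)$ differ by at most

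$$\Big\{\mathbf u'\boldsymbol\Sigma\mathbf u\,\frac{k-l}{d}\Big\}^{1/2}\Big\{\sum_{i=l}^{k-1}\frac{\|\boldsymbol\omega-\boldsymbol X\mathbf s^i\|^2}{nd}\Big\}^{1/2}.$$

The last factor is at most $(\sqrt2+\sqrt7)\Lambda D\le5\Lambda D$. ∎

**Lemma A.2:** *Let $m\ge1$, and let $\mathcal U$ be a finite deterministic set of vectors with $\|\mathbf u\|\le1$ and $\mathbf u'\boldsymbol\Sigma\mathbf u\le m$. Suppose that each is a coordinate vector or has second block zero. Under Assumption 3.1, for the actual input,*

$$\max_{\mathbf u\in\mathcal U}\sup_{k\ge0}|\mathbf u'\boldsymbol\theta^k|\le\Lambda v\sqrt{2\log|\mathcal U|}+\Lambda\,O_p\Big(v\sqrt{m+\log(2+K/d)}+r_n\Big).$$

**Proof:** The left side is $\Lambda$-Lipschitz in the input, so it is enough to treat the Gaussian input. Cover the nonnegative integers by at most $2+K/d$ intervals: windows $[l_0,l_0+\lceil d\rceil]$ and the tail $[K,\infty)$. On each interval, $\sup_k|\mathbf u'\boldsymbol\theta^k|$ is $\Lambda v$-Lipschitz in $\mathbf g$. By (G1), it suffices to bound its mean by $C\Lambda v\sqrt m$.

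On a window we have

$$|\mathbf u'\boldsymbol\theta^k|\le|\mathbf u'\boldsymbol\theta^{l_0}|+\max_{l_0\le l\le k}|G_{\mathbf u}(l,k)|.\tag{A3}$$

If $\mathbf u_2=\mathbf 0$, this follows by summing (A1). For a coordinate $j>p_1$, suppose by symmetry that $\theta_j^k>0$. Let $l\ge l_0$ be the smallest index such that $\theta^i_j>0$ for all $l<i\le k$. Then $l=l_0$ or $\theta_j^l\le0$. A positive output of $T_i$ never exceeds its argument, so $\theta_j^k\le\theta_j^l+G_{\mathbf u}(l,k)$. This proves (A3).

The first term of (A3) has mean at most $\Lambda v$. For the second, apply Lemma A.1 and (G2) to $Y_k=G_{\mathbf u}(l_0,k)$ with $\tau_k=(k-l_0)/(2d)$. Its maximum over the window has mean at most $C\Lambda v\sqrt m$.

On the tail, $\boldsymbol\theta_2^k=\mathbf 0$. With $\boldsymbol A=\boldsymbol I-\boldsymbol\Sigma_{11}/d$,

$$\boldsymbol\theta_1^{K+i}=\boldsymbol\theta_1^*+\boldsymbol A^i(\boldsymbol\theta_1^K-\boldsymbol\theta_1^*).$$

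The eigenvalues of $\boldsymbol A$ lie in $[0,1]$, so for $i\le i'$,

$$\|(\boldsymbol A^i-\boldsymbol A^{i'})\mathbf u_1\|^2\le\|\boldsymbol A^i\mathbf u_1\|^2-\|\boldsymbol A^{i'}\mathbf u_1\|^2.$$

Thus (G2) applies to $Y_i=\mathbf u'\boldsymbol\theta^{K+i}$, with $\tau_i=\|\boldsymbol A^i\mathbf u_1\|^2$ and $L=2\Lambda v$. Together with $\mathrm E|Y_0|\le\Lambda v$, this bounds the mean on the tail by $C\Lambda v$. ∎

The next lemma is deterministic. Take constants

$$0<\kappa\le1/5,\quad0<M\le d,\quad0<R\le2b,\quad R\max\{M,\sqrt M\}\le\kappa b,\tag{A4}$$

with $M\ge1$ in the case of MCP. If $M=d$, set $k_0=1$. Otherwise set

$$k_0=k_1+\lceil d\rceil,\qquad k_1=\lceil(4d/M)\log(6p^2/\kappa^2)\rceil.$$

Write $\boldsymbol\Sigma_{11}=\sum_i\zeta_i\mathbf a_i\mathbf a_i'$ with orthonormal $\mathbf a_i$, and define the $p\times p$ matrices

$$\boldsymbol\Pi=\sum_{\zeta_i\le M}\mathbf a_i\mathbf a_i',\qquad\boldsymbol B=\sum_{\zeta_i>M}\zeta_i^{-1}\mathbf a_i\mathbf a_i'.$$

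Let $\mathcal U_M$ consist of the coordinate vectors $\boldsymbol\iota_1,\ldots,\boldsymbol\iota_p$ and, for $j>p_1$, the vectors $M^{-1/2}\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\iota_j$ and $M^{1/2}\boldsymbol B\boldsymbol\Sigma\boldsymbol\iota_j$. Then $|\mathcal U_M|\le3p$.

We have $\boldsymbol B\boldsymbol\Sigma\boldsymbol B=\boldsymbol B$, so $\boldsymbol X\boldsymbol B\boldsymbol X'/n$ is a projection. The operator norms of $\boldsymbol X\boldsymbol\Pi$ and $\boldsymbol X\boldsymbol B$ are at most $\sqrt{nM}$ and $\sqrt{n/M}$. Since $\boldsymbol\Sigma\boldsymbol\iota_j=\boldsymbol X'\mathbf x_j/n$, the set $\mathcal U_M$ meets the conditions of Lemma A.2 with $m=\max\{1,M\}$.

**Lemma A.3:** *For the actual input, put $\mathbf e^k=\boldsymbol\theta^k-\boldsymbol\theta^*$. Suppose that, for all $k\ge0$:*

*(a) $\|\mathbf z\|_\infty\le(1-4\kappa)b$;*

*(b) $|\mathbf u'\mathbf e^k|\le R$ for all $\mathbf u\in\mathcal U_M$, and also $\|(\boldsymbol I-\boldsymbol\Sigma/d)\mathbf e^0\|_\infty\le R$ if $M=d$;*

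*(c) $|\beta_j+\theta_j^k|\ge ab$ for $j\le p_1$, and $|\theta_j^k|\le b$ for $j>p_1$.*

*Then $\boldsymbol\beta^{(k)}=\boldsymbol\beta+\boldsymbol\theta^k$ for all $k$, and statement (ii) of Theorem 3.1 holds.*

**Proof:** We have $\hat{\boldsymbol\beta}^*=\boldsymbol\beta+\boldsymbol\theta^*$ and $\mathbf e^{k+1}=T_k(\mathbf t^k)$, where $\mathbf t^k=(\boldsymbol I-\boldsymbol\Sigma/d)\mathbf e^k+\mathbf z/d$. For $j>p_1$, (a) and (b) give

$$|z_j-(\boldsymbol\Sigma\boldsymbol\Pi\mathbf e^k)_j|\le(1-4\kappa)b+\sqrt MR\le(1-3\kappa)b.\tag{A5}$$

The main task is to show that

$$e_j^k=0\quad\text{and}\quad|t_j^k|\le b/d\qquad(j>p_1,\ k\ge k_0).\tag{A6}$$

Suppose first that $M=d$. Then $\boldsymbol\Pi$ projects onto the whole first block. For $j>p_1$, we have $|t_j^0|\le R+(1-4\kappa)b/d\le b/d$. Hence $\mathbf e^k=\boldsymbol\Pi\mathbf e^k$ for all $k\ge1$, and (A5) gives (A6).

Now let $M<d$. Put $\mathbf f^k=(\boldsymbol I-\boldsymbol\Pi)\mathbf e^k$ and $\mathbf c^k=(\boldsymbol I-\boldsymbol\Pi)(\boldsymbol I-\boldsymbol\Sigma/d)\mathbf f^k$. The range of $\boldsymbol\Pi$ is invariant under $\boldsymbol\Sigma_{11}$, so $\mathbf f_1^{k+1}=\mathbf c_1^k$. For $j>p_1$, (A5) gives

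$$|t_j^k|\le|c_j^k|+(1-3\kappa)b/d.\tag{A7}$$

If $f_j^{k+1}\ne0$, then $|t_j^k|\ge|f_j^{k+1}|+(1-\kappa)b/d$. This is immediate for SCAD. For MCP it follows from (7), because $|f_j^{k+1}|\le R\le\kappa b$. Therefore

$$|f_j^{k+1}|\le(|c_j^k|-2\kappa b/d)_+\qquad(j>p_1).\tag{A8}$$

Define $V_k=\|\mathbf f^k\|^2+(4\kappa b/d)\|\mathbf f_2^k\|_1$. By (A8) and $(\boldsymbol I-\boldsymbol\Sigma/d)^2\preceq\boldsymbol I-\boldsymbol\Sigma/d$,

$$V_{k+1}\le\|\mathbf c^k\|^2\le\|\mathbf f^k\|^2-(\mathbf f^k)'\boldsymbol\Sigma\mathbf f^k/d.\tag{A9}$$

We next bound the quadratic form from below, omitting the index $k$. Since $\boldsymbol B\boldsymbol\Sigma\mathbf f_1=\mathbf f_1$,

$$\|\mathbf f_1\|^2=\mathbf f_1'\boldsymbol B\boldsymbol\Sigma\mathbf f-\mathbf f_1'\boldsymbol B\boldsymbol\Sigma\mathbf f_2.$$

The first term is at most

$$(\mathbf f_1'\boldsymbol B\mathbf f_1)^{1/2}(\mathbf f'\boldsymbol\Sigma\mathbf f)^{1/2}\le\|\mathbf f_1\|^2/2+\mathbf f'\boldsymbol\Sigma\mathbf f/(2M).$$

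As $\boldsymbol B\mathbf f_1=\boldsymbol B\mathbf e$, (b) bounds the second in absolute value by $RM^{-1/2}\|\mathbf f_2\|_1$. Also $\|\mathbf f_2\|^2\le R\|\mathbf f_2\|_1$. Using (A4), we obtain

$$M\|\mathbf f\|^2\le\mathbf f'\boldsymbol\Sigma\mathbf f+3\kappa b\|\mathbf f_2\|_1.$$

Substitution in (A9) yields

$$V_{k+1}\le\Big(1-\frac Md\Big)\|\mathbf f^k\|^2+\frac{3\kappa b}{d}\|\mathbf f_2^k\|_1\le\Big(1-\frac M{4d}\Big)V_k.$$

By (b), $V_0\le pR^2+4\kappa bpR\le6pb^2$. Hence for $k\ge k_1$ we have $\|\mathbf f^k\|\le\kappa b/\sqrt p$. The entries of $\boldsymbol\Sigma$ are at most one in magnitude, so $\|\boldsymbol\Sigma\mathbf f^k\|_\infty\le\kappa b$. For such $k$ and $j>p_1$, it follows that $|c_j^k|\le|f_j^k|+\kappa b/d$, and (A8) gives

$$|f_j^{k+1}|\le(|f_j^k|-\kappa b/d)_+.$$

Since $|f_j^{k_1}|\le\kappa b$, we get $e_j^k=f_j^k=0$ for $k\ge k_0$. Then (A7) gives $|t_j^k|\le(1-2\kappa)b/d$, which proves (A6).

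It remains to identify the two sequences. Suppose that $\boldsymbol\beta^{(k)}=\boldsymbol\beta+\boldsymbol\theta^k$, as is true for $k=0$. The argument of $S$ in (5) is then $\hat{\boldsymbol\beta}^*+\mathbf t^k$, and there are three cases.

- For $j\le p_1$, its $j$th coordinate is $\beta_j+\theta_j^{k+1}$, which $S$ leaves unchanged by (c).
- For $j>p_1$ and $k\ge k_0$, $S(t_j^k)=0$ by (A6).
- For $j>p_1$ and $k<k_0$, $S(t_j^k)=S_0(t_j^k)$. For MCP this holds by definition. For SCAD it follows from (6), since $|t_j^k|\le|\theta_j^{k+1}|+b/d\le b+b/d$.

Thus $\boldsymbol\beta^{(k+1)}=\boldsymbol\beta+\boldsymbol\theta^{k+1}$. For $k\ge k_0$, the support is correct by (c) and (A6), and $\mathbf e_1^{k+1}=(\boldsymbol I-\boldsymbol\Sigma_{11}/d)\mathbf e_1^k$. Statement (ii) follows from $\|\mathbf e^{k_0}\|\le R\sqrt{p_1}$. ∎

We can now justify Remark 3.2. For SCAD, (a) gives $T_k(\mathbf z/d)=\mathbf 0$, and hence $\|\mathbf e^k\|\le\|\mathbf e^0\|$. The assumptions of Xiong et al. (2017) make $\|\boldsymbol\theta^0\|$ and $\|\boldsymbol\theta^*\|$ both $o_p(b/d)$. They also give $\|\mathbf z\|_\infty=O_p(p^{1/r}/\sqrt n)=o_p(b)$ and $b=o(|\beta_{\min}|)$. So Lemma A.3 applies directly with $M=d$ and $R=\kappa b/d$.

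**Proof of Theorem 3.1:** Take $\kappa=\delta/(5+5\delta)$, $M=\kappa^2/4$ and $R=2b$. Then (A4) holds, $1-4\kappa>1/(1+\delta)$, and $K\le C_\delta d\ell$. Assumption 3.3 gives $\Lambda\to1$.

Since $b/v\to\infty$ and $2\log p\le(b/v)^2$, we have $v\sqrt{1+\log(2+K/d)}=o(b)$. Lemma A.2, applied to $\mathcal U_M$ and to the first $p_1$ coordinate vectors, now gives

$$\max_{\mathbf u\in\mathcal U_M}\sup_k|\mathbf u'\boldsymbol\theta^k|\le\frac b{1+\delta}+o_p(b),\qquad\max_{j\le p_1}\sup_k|\theta_j^k|\le v\sqrt{2\log p_1}+o_p(b).$$

Apply (G1) to $\pm z_j$ and $\pm\mathbf u'\boldsymbol\theta^*$ at the Gaussian input, and pass to the actual input by Lemma A.1. This shows that $\|\mathbf z\|_\infty$ and $\max_{\mathbf u\in\mathcal U_M}|\mathbf u'\boldsymbol\theta^*|$ are also at most $b/(1+\delta)+o_p(b)$.

Hence (a)–(c) of Lemma A.3 hold with probability tending to one. In fact, $|\beta_j+\theta_j^k|\ge(a+\delta/2)b$ for $j\le p_1$, by Assumption 3.2. This proves (ii) and the convergence in (i).

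In the limit, $|\hat\beta_j^*|>ab$ for $j\le p_1$. Moving from $\hat{\boldsymbol\beta}^*$ by a small $\mathbf s\ne\mathbf 0$ therefore changes the objective in (2) by

$$\mathbf s'\boldsymbol\Sigma\mathbf s+2\sum_{j>p_1}\{P(|s_j|)-z_js_j\}.$$

This is positive, because $\|\mathbf z\|_\infty<b=P'(0+)$ and $\zeta_{p_1}>0$. ∎

**Proof of Theorem 3.2:** Take $\kappa=1/5$, $M=\min\{d,\ell\}$ and $R=\kappa b/M$. Then (A4) holds and $K\le Cd$. Since $\rho^K\le\exp\{K/(ad-1)\}\le\exp\{C/(a-1)\}$ and $nv^2\ge\sigma^2$, we have $\Lambda=O(1)$.

Lemma A.2 with $m=M\le\ell$ gives

$$\max_{\mathbf u\in\mathcal U_M}\sup_k|\mathbf u'\boldsymbol\theta^k|=O_p(v\sqrt\ell+r_n)=o_p(R).$$

Each of $\|\mathbf z\|_\infty$, $\max_{\mathbf u\in\mathcal U_M}|\mathbf u'\boldsymbol\theta^*|$ and $\|(\boldsymbol I-\boldsymbol\Sigma/d)\mathbf e^0\|_\infty$ is a maximum of at most $6p$ odd $2$-Lipschitz functions of the input. By (G1), they obey the same bound. So Lemma A.3 applies with probability tending to one, and the argument ends as for Theorem 3.1. ∎

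**Proof of Corollary 3.1:** With $\hat{\boldsymbol\beta}_1^*$ in place of $\boldsymbol\beta_1^{(k)}$, the statistic equals $\mathbf c'\boldsymbol\varepsilon$ for a unit vector $\mathbf c$ in the column space of $\boldsymbol X_1$. Each $c_i^2$ is at most the $i$th leverage of $\boldsymbol X_1$, so Lindeberg's theorem gives the normal limit. The replacement changes the statistic by at most $\sqrt{n\zeta_1}\,\|\boldsymbol\beta_1^{(k)}-\hat{\boldsymbol\beta}_1^*\|$, which is $o_p(1)$ by (ii). ∎

Theorem 4.1 needs a normal approximation. The following lemma is a version of the bounds of Bonis (2020), and its proof uses his truncated exchangeable pair.

**Lemma A.4:** *Let $\sigma=1$, and let $\boldsymbol Q$ be an $n\times p$ matrix with orthonormal columns and $\boldsymbol Q\boldsymbol Q'=\boldsymbol H$. In the setting of Section 4, $\boldsymbol\varepsilon$ can be coupled with $\mathbf g\sim N(\mathbf 0,\boldsymbol I_p)$ so that $\mathrm E\|\boldsymbol Q'\boldsymbol\varepsilon-\mathbf g\|\le C\sqrt{p\psi_n}$.*

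**Proof:** Let $\mathbf W=\boldsymbol Q'\boldsymbol\varepsilon$, and let $\mathbf Z$ be an independent standard normal vector. By Kantorovich duality and mollification, it suffices to bound $|\mathrm Ef(\mathbf W)-\mathrm Ef(\mathbf Z)|$ for smooth $1$-Lipschitz $f$. Differentiating $\mathrm Ef(\mathbf W\cos t+\mathbf Z\sin t)$ and substituting $u=\cot t$ gives

$$|\mathrm Ef(\mathbf W)-\mathrm Ef(\mathbf Z)|\le\int_0^\infty\frac{|\mathrm E\,\mathbf F'(\mathbf W-u\mathbf Z)|}{(1+u^2)^{3/2}}\,du,\tag{A10}$$

where $\mathbf F=\nabla f\{(\mathbf Z+u\mathbf W)/\sqrt{1+u^2}\}$ has norm at most one.

Let $\mathbf q_i'$ be the rows of $\boldsymbol Q$, ignoring zero rows. Put $h_i=\|\mathbf q_i\|^2\le h$, so that $\sum_ih_i=p$. For an independent copy $\tilde{\boldsymbol\varepsilon}$ of $\boldsymbol\varepsilon$, define

$$D_i=\tilde\varepsilon_i-\varepsilon_i,\quad x_i=u\sqrt{h_i},\quad I_i=I(x_i|D_i|\le1),\quad L_i=\exp(uD_i\mathbf q_i'\mathbf Z-x_i^2D_i^2/2).$$

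Exchanging $\varepsilon_i$ and $\tilde\varepsilon_i$ changes the sign of $D_i$ and shifts $\mathbf Z+u\mathbf W$ by $uD_i\mathbf q_i$. The normal likelihood ratio for this shift is $L_i$, so $\mathrm E[\mathbf FD_iI_i(1+L_i)]=\mathbf 0$. Moreover, $\mathrm E[\mathbf F\varepsilon_i]=-\mathrm E[\mathbf FD_i]$ and $\sum_i\mathbf q_i\mathbf q_i'=\boldsymbol I_p$. It follows that $\mathrm E\,\mathbf F'(\mathbf W-u\mathbf Z)=\mathrm E\,\mathbf F'\sum_i\mathbf q_iU_i$, where

$$U_i=-D_i(1-I_i)+\tfrac12D_iI_i(L_i-1)-u\mathbf q_i'\mathbf Z.$$

Let $\Psi(x)=\mathrm E[D_1^2\min\{1,x^2D_1^2\}]$. Since $\mathrm E[(L_i-1)^2\mid D_i]=e^{x_i^2D_i^2}-1$,

$$\mathrm E\operatorname{Var}(U_i\mid\mathbf Z)\le\mathrm E[D_i^2(1-I_i)]+\tfrac14\mathrm E[D_i^2I_i(e^{x_i^2D_i^2}-1)]\le\Psi(x_i).$$

For the conditional mean, put $N=\mathbf q_i'\mathbf Z/\sqrt{h_i}$ and omit the index $i$. Because $D$ is symmetric and $\mathrm ED^2=2$,

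$$\mathrm E(U\mid\mathbf Z)=\tfrac12\mathrm E\big[DI\{e^{-x^2D^2/2}\sinh(xDN)-xDN\}\mid N\big]-\tfrac12xN\,\mathrm E[D^2(1-I)].$$

For $|c|\le1$, we have $\mathrm E\{e^{-c^2/2}\sinh(cN)-cN\}^2=\sinh(c^2)-c^2\le c^6$. By Minkowski's inequality, $\mathrm E(U_i\mid\mathbf Z)$ thus has $L^2$ norm at most $x_i\Psi(x_i)/2$.

The $U_i$ are independent given $\mathbf Z$, and $\boldsymbol Q$ has operator norm one. Therefore

$$\begin{aligned}\mathrm E\Big\|\sum_i\mathbf q_iU_i\Big\|^2&\le\sum_ih_i\,\mathrm E\operatorname{Var}(U_i\mid\mathbf Z)+\sum_i\mathrm E\big[\{\mathrm E(U_i\mid\mathbf Z)\}^2\big]\\&\le p\big\{\Psi(u\sqrt h)+u^2\Psi(u\sqrt h)^2\big\}.\end{aligned}$$

We insert this in (A10) and use the two bounds

$$\Psi(u\sqrt h)\le(1+u^2)\Psi(\sqrt h),\qquad\int_0^\infty\frac{u\min\{1,c^2u^2\}}{(1+u^2)^{3/2}}\,du\le2\min\{1,|c|\}.$$

The right side of (A10) is then at most

$$\sqrt p\,\Big\{\frac\pi2\Psi(\sqrt h)^{1/2}+2\mathrm E\big[D_1^2\min\{1,\sqrt h|D_1|\}\big]\Big\}\le C\sqrt{p\,\Psi(\sqrt h)},$$

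by the Cauchy–Schwarz inequality. Finally, $|D_1|\le2\max\{|\varepsilon_1|,|\tilde\varepsilon_1|\}$ gives $\Psi(\sqrt h)\le32\psi_n$. ∎

**Proof of Theorem 4.1:** For normal errors, take $\mathbf g=\boldsymbol Q'\boldsymbol\varepsilon/\sigma$. Otherwise take $\mathbf g$ from Lemma A.4, applied to $\boldsymbol\varepsilon/\sigma$. Put $\boldsymbol\phi(\mathbf g)=\sigma\boldsymbol Q\mathbf g$ and $\boldsymbol\xi(\mathbf g)=(\boldsymbol X'\boldsymbol X)^{-1}\boldsymbol X'\boldsymbol\phi(\mathbf g)$. These maps are linear, with norms $\sigma$ and $v_n$. Each term in Definition 3.1 is at most $v_n\|\boldsymbol Q'\boldsymbol\varepsilon/\sigma-\mathbf g\|$. ∎

**Proof of Corollary 4.1:** Theorem 4.1 gives $v_n+r_n=o(b)$, and $\zeta_{p_1}\ge\gamma_p$, so Assumption 3.1 holds. Assumption 3.2 holds by hypothesis, and Assumption 3.3 because $n\gamma_pv_n^2=\sigma^2$. ∎

**Proof of Theorem 4.2:** Give the support $\mathcal A$ the uniform prior. The quantity $\boldsymbol\beta'\boldsymbol\Sigma\boldsymbol\beta$ does not depend on $\mathcal A$, so the posterior is proportional to $\exp(\mu\sum_{j\in\mathcal A}\mathbf x_j'\mathbf y/\sigma^2)$. The average success probability is therefore maximised by selecting the $p_1$ largest values of $\mathbf x_j'\mathbf y$.

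The variables $\mathbf x_j'\mathbf y/(n\gamma)$ have the joint law of $\beta_j+v_ng_j+c$, where the $g_j$ are independent standard normal and the random shift $c$ is common to all $j$. This rule succeeds only if

$$\mu/v_n\ge\max_{j\notin\mathcal A}g_j+\max_{j\in\mathcal A}(-g_j).$$

The maximum of $q$ independent standard normal variables is $\sqrt{2\log q}+O_p(1)$, uniformly in $q\ge1$. Since $p-p_1\ge p/2$, the right side is $\sqrt{2\log p}+\sqrt{2\log p_1}+O_p(1)$. By the assumed bound on $\mu$, the probability of success tends to zero. ∎
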